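# On the Cost of One Step of a Superlinearly Convergent Inversion-Free Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inversion-free variants of Newton's method iterate an auxiliary variable together with the unknown $x\in\mathbb R^n$. We prove a lower bound, in exact real arithmetic, that allows any auxiliary variable of any dimension. Suppose that the full state of a stationary iteration converges locally and Q-superlinearly for all linear equations in some open set, however small and well conditioned. Then one step needs at least $\frac16\lfloor n/41\rfloor^{\omega}$ multiplications, divisions and square roots, where $\omega$ is the exponent of matrix multiplication. If the step is regular and exponentially stable at its fixed point, R-superlinear convergence of $x$ alone implies the same bound. The bound also holds for a continuous method whose equilibrium is regular, depends continuously on the problem, and attracts at a rate independent of the condition number. The exponent $\omega$ is sharp in all three cases.

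**AMS Subject Classification:** 65H10, 65Y20, 68Q17

**Key Words:** Newton method, inversion-free iteration, dynamical systems method, matrix multiplication, border rank

## 1. Introduction

Let $\hat x$ be a solution of the equation
$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1.1}$$
where $F$ is smooth and $F'(\hat x)$ is invertible. Newton's method finds $\hat x$ with quadratic convergence, at the price of one linear system per step. Ulm [20] and Moser [17] (see also [14]) removed the linear systems by updating an approximate inverse. Ulm's scheme is
$$x_{k+1}=x_k-J_kF(x_k),\qquad J_{k+1}=2J_k-J_kF'(x_{k+1})J_k. \tag{1.2}$$
Related discrete and continuous methods were developed in [1, 2]. These methods multiply matrices, and a matrix product has the same complexity exponent $\omega$ as an inversion [11].

Airapetyan and Smirnova [3] asked why a whole inverse operator should be needed when it is only ever applied to $F(x_k)$. They replaced $J$ by a vector $\xi$ and studied the system
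$$\dot x=-\xi,\qquad \dot\xi=-\xi-\rho F'(x)^*\{F'(x)\xi-F(x)\}, \tag{1.3}$$
which uses only matrix-vector products. They proved an error bound $Ce^{-ct}$, and noted that their $c$ is usually far below the value $1$ of the continuous Newton method. It is natural to ask whether a better auxiliary variable could combine the cheap step of (1.3) with Newton's speed. It might consist of several vectors, a factorization, a preconditioner, or any other data.

The lower bounds known to us do not decide this. Oracle bounds count linearizations [21] or matrix-vector products [13], and do not limit a method that works with the entries of $F'$. Kung's bound [15] on the multiplications in a scalar iteration is logarithmic in the order of convergence. Bafna and Vyas [5] prove hardness of approximate linear solving under a conjecture on computing the rank. Closest to our subject are the theorem of Baur and Strassen [6] that the determinant is as hard as matrix multiplication, Lickteig's work on decision complexity [16], and the theorem of Andrews [4] that covers every nonzero polynomial in a determinantal ideal. These concern exact computations that start from the matrix alone. A locally convergent iteration need never produce an exact answer, and it receives a good initial value of its auxiliary variable free of charge.

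We show that no choice of auxiliary variable avoids the cost of a matrix product, provided the method corrects errors in that variable as specified below. We consider stationary methods
$$z_{k+1}=\Phi(z_k)\quad\text{or}\quad \dot z=\Phi(z),\qquad z=(x,\xi)\in\mathbb R^d,$$
with arbitrary $d\ge n$. For a lower bound it suffices to apply them to $F(x)=Ax-b$ with symmetric $A$. Let $s$ be the number of multiplications, divisions and square roots in one evaluation of $\Phi$, including those spent on $F$. We prove that
$$s\ \ge\ \tfrac16\,\underline R(m)\ \ge\ \tfrac16\,m^{\omega},\qquad m=\lfloor n/41\rfloor, \tag{1.4}$$
where $\underline R(m)$ is the border rank of $m\times m$ matrix multiplication, in each of the following cases.

1. For an open set of $(A,b)$, the state $z$ converges locally and Q-superlinearly. The step may branch and may be singular at the limit (Theorem 3.2).
2. For an open set of $(A,b)$, the step has a regular, exponentially stable fixed point, and $x$ converges locally and R-superlinearly (Theorem 3.3).
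3. For all positive definite $A$ of norm less than one, the flow has a regular equilibrium that depends continuously on $(A,b)$ and has decay rate at least a fixed $c>0$ (Theorem 4.1).

Here *regular* means that no branch changes, and no divisor or radicand vanishes, at the point in question. Method (1.2) and the continuous Newton method show that the exponent is sharp. Thus methods of these three kinds with steps of cost $n^{2+o(1)}$ exist if and only if $\omega=2$.

Some assumption on the auxiliary variable is necessary unless $\omega=2$. Broyden's method converges superlinearly in $x$ with $O(n^2)$ operations per step [10]. It is not covered here, because its matrix is not attracted to a prescribed limit and its update is singular at the solution.

The proof has two parts. The numbers computed at the fixed point of a cheap step are algebraic functions of $A$, and their third derivatives have small border rank. This is a variant of Strassen's truncation of Taylor series [19]. By itself it proves nothing, since $A^{-1}b$ has the same property. The main work is to show that *every* family of algebraic functions from which $1/\det A$ can be recovered without division contains matrix multiplication in its derivatives. We use the family as a barrier against singular matrices, and find the product at a minimum of that barrier.

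## 2. Algebraic Functions That Control the Inverse Operator

Throughout, $n\ge41$ and $m=\lfloor n/41\rfloor$. Let $S_n$ be the space of real symmetric $n\times n$ matrices, and let $\mathcal P\subset S_n$ be the set of positive definite matrices of spectral norm less than one. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm.

A trilinear form has *border rank* at most $R$ if it is a limit of sums of $R$ products of three complex linear forms. This condition is given by polynomial equations with rational coefficients, and the same equations define it over any extension of $\mathbb C$. It is preserved by linear substitutions in the arguments [11]. The border rank $\underline R(m)$ of $\operatorname{tr}(XYZ)$ on $m\times m$ matrices satisfies $\underline R(m)\ge m^\omega$ [7].

A *Nash* function is a real analytic semialgebraic function. We use the following standard facts from [8].

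- Sets defined by first-order formulas over $\mathbb R$ are semialgebraic, and a semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic map on an open set is Nash on a dense open subset.
- A semialgebraic function of $t>0$ has Puiseux expansions at $0$ and at $\infty$.
- An analytic function on a connected open semialgebraic set is Nash if and only if it is algebraic.

We say that an analytic map $\mu:\Omega\to\mathbb R^q$, with $\Omega\subset S_n$ open, has *cubic rank* at most $R$ if the third derivative of
$$L_0(A,\gamma)=\sum_{g=1}^q\gamma_g\mu_g(A) \tag{2.1}$$
with respect to all the variables $(A,\gamma)$ has border rank at most $R$ at every point of $\Omega\times\mathbb R^q$.

Two lemmas are needed. The first says that a moderate number of linear constraints does not make matrix multiplication easy.

**Lemma 2.1.** *Restrict the form $\operatorname{tr}(XYZ)$ on*
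$$\mathbb C^{3m\times19m}\times\mathbb C^{19m\times19m}\times\mathbb C^{19m\times3m}$$
*to a product of three subspaces, each of codimension at most $3m(3m+1)$. Then the restriction has border rank at least $\underline R(m)$.*

*Proof.* Let $R$ be its border rank. The triples of subspaces of the given dimensions on which the border rank is at most $R$ form a nonempty closed subset of a product of Grassmannians. This set is invariant under
$$(X,Y,Z)\mapsto(g_1Xg_2^{-1},\,g_2Yg_3^{-1},\,g_3Zg_1^{-1}).$$
By Borel's fixed point theorem [9], it contains a triple invariant under all invertible upper triangular $g_1,g_2,g_3$.

Each subspace of this triple is spanned by matrix units. If it omits the unit $(i,j)$, it omits every unit $(i',j')$ with $i'\ge i$ and $j'\le j$. If $i$ and $j$ are both among the middle $m$ indices of their ranges, this makes at least $(m+1)(9m+1)>3m(3m+1)$ omitted units, which is impossible. So each subspace contains its central $m\times m$ block, and $R\ge\underline R(m)$. □

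The second lemma is a known property of nearest points on complex varieties, see [18]. We include its short proof.

**Lemma 2.2.** *Let $X\subset\mathbb C^N$ be an algebraic set of pure dimension $e$, and let $X'\subset X$ be an algebraic subset of smaller dimension. Fix a Hermitian norm. Then the points of $\mathbb C^N$ that have a nearest point of $X$ lying in $X'$ form a nowhere dense set.*

*Proof.* The tangent cone of $X$ at $p$ is a complex algebraic cone of dimension $e$ [12, §8]. If $p$ is nearest to $c$, then $\operatorname{Re}\langle p-c,u\rangle\ge0$ for all $u$ in this cone. Hence $p-c$ is orthogonal to its complex span. For fixed $p$, the point $c$ therefore lies in an affine space of real dimension at most $2(N-e)$. So the semialgebraic set of such pairs $(p,c)$ with $p\in X'$ has dimension at most $2(e-1)+2(N-e)<2N$. □

**Theorem 2.3.** *Let $\Omega\subset S_n$ be a nonempty connected open semialgebraic set, and let $\mu:\Omega\to\mathbb R^q$ be a Nash map.*

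*1. Assume that $\mu$ has cubic rank at most $R$.*

*2. Assume that one of the following holds:*

*(a) there is a polynomial $Q$ such that $Q(\mu(A))\det A=1$ on $\Omega$;*

*(b) $\Omega=\mathcal P$, and $1/\det A$ is bounded on $\mathcal P$ by a polynomial in $\|\mu(A)\|$.*

*Then $R\ge\underline R(m)$.*

*Proof.* **Step 1. Complexification.** Append the constant $1$ to $\mu$. This does not change the cubic rank. Let $V$ be the complex Zariski closure of the graph of $\mu$. It is irreducible, of dimension $\dim S_n$, and $\|\mu\|\ge1$ on $V$.

Each $\mu_g$ satisfies an irreducible real polynomial equation $P_g(A,\mu_g)=0$. Choose a nonzero real polynomial $\Delta$ such that, whenever $\Delta(A)\ne0$, every $P_g(A,\cdot)$ has only simple roots and $V$ has a point over $A$. Let $\Bbbk\subset\mathbb R$ be the field generated by the coefficients of $\Delta$ and of the $P_g$.

Near a point with $\Delta(A)\neq0$, the set $V$ is the graph of a holomorphic map, which we again call $\mu$. By implicit differentiation, its derivatives are rational functions of $(A,\mu)$ over $\Bbbk$. The real graph is Zariski dense in $V$. Therefore
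$$D^3L_0\ \text{ has border rank at most } R\ \text{ whenever }(A,\mu)\in V,\ \Delta(A)\ne0,\ \gamma\in\mathbb C^q. \tag{2.2}$$

Put $r=3m$. Split $A$ into blocks with $A_{22}$ of size $r\times r$, and write
$$B=(A_{11},A_{12}),\qquad M=A_{22}-A_{12}^TA_{11}^{-1}A_{12}.$$
Fix a real $B$ close to $(\frac12I,0)$ whose coordinates $B_\alpha$ (the entries on or above the diagonal) are algebraically independent over $\Bbbk$. Let $A(M)$ be the matrix with this $B$ and Schur complement $M$. The polynomial $\Delta(A(M))$ is not identically zero. Also $A(M)\in\mathcal P$ for positive definite $M$ with $\|M\|\le\frac14$.

**Step 2. Critical points of a barrier.** We claim that there is a constant $C_1$ with the following property. For every $t>0$ there are a point $(A(M),\mu)\in V$ with $\Delta(A(M))\det M\ne0$, a vector $\gamma\in\mathbb C^q$, and a complex symmetric matrix $\Theta$, such that $H=M^{-1}+\Theta$ is invertible and
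$$\sum_g\gamma_g\,d\mu_g+\operatorname{tr}(H\,dM)=0\quad\text{for all symmetric } dM,\text{ with } B\text{ fixed}, \tag{2.3}$$
$$\sum_g|\gamma_g\mu_g|+\|\Theta\|\,\|M\|\le C_1,\qquad \|H^{-1}\|\le t. \tag{2.4}$$

By assumption 2, there are $C>0$ and an integer $\nu\ge2$ with $1\le C|\det M|\,\|\mu\|^{\nu-1}$. In case (a) this holds at all points $(A(M),\mu)\in V$. In case (b) it holds at the points of the real graph over the matrices $A(M)$.

In case (a), let $X$ be the closure of
$$X^\circ=\{(w\mu,M):\ (A(M),\mu)\in V,\ \Delta(A(M))\ne0,\ w^\nu=\det M\}.$$
The set $X^\circ$ is constructible, has finitely many points over each $M$, and is covered by holomorphic branches parametrized by $M$. Hence $X$ is algebraic of pure dimension $r(r+1)/2$, and $X\setminus X^\circ$ lies in an algebraic subset of smaller dimension.

In case (b), let $X$ be the set of pairs $(w\mu(A(M)),M)$ with $M$ positive definite, $\|M\|\le\frac14$, and $w=(\det M)^{1/\nu}$.

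In both cases every $(v,M)\in X$ satisfies
$$1\le C\,|\det M|^{1/\nu}\,\|v\|^{\nu-1}.$$
So $v\ne0$ and $\det M\ne0$ on $X$, and $X$ is closed in case (b) as well. For $\lambda>0$ put
$$\beta(\lambda)=\min_{(v,M)\in X}\big(\|v\|^2+\lambda^2\|M\|^2\big).$$
This is a positive semialgebraic function. Since $X$ has points with arbitrarily small $M$, we have $\beta(\lambda)=o(\lambda^2)$ as $\lambda\to\infty$. Thus $\beta(\lambda)\sim c\lambda^a$ for some $c>0$ and $a<2$.

Let $(v_*,M_*)$ be any minimizer. Then $\|M_*\|^2\le\beta(\lambda)/\lambda^2\to0$. Using the same point for $\lambda/2$ gives $\beta(\lambda/2)\le\beta(\lambda)-\frac34\lambda^2\|M_*\|^2$, so
$$\frac{\lambda^2\|M_*\|^2}{\beta(\lambda)}\le\frac43\Big(1-\frac{\beta(\lambda/2)}{\beta(\lambda)}\Big)\longrightarrow\frac43(1-2^{-a})<1 .$$
It follows that $\lambda^2\|M_*\|^2/\|v_*\|^2$ stays bounded. Set $\theta=\nu\lambda^2/\|v_*\|^2$ and $\Theta_*=\theta\overline{M_*}$. Since $M_*$ is symmetric, $M_*\overline{M_*}$ is Hermitian and positive. Hence
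$$\|\Theta_*\|\,\|M_*\|=O(1),\qquad \|(M_*^{-1}+\Theta_*)^{-1}\|=\|(I+\theta M_*\overline{M_*})^{-1}M_*\|\le\|M_*\|\to0, \tag{2.5}$$
uniformly over all minimizers.

Now fix a large $\lambda$ and consider case (a). Apply Lemma 2.2 with the norm $(\|v\|^2+\lambda^2\|M\|^2)^{1/2}$. It gives centers $(v',M')\to0$ whose nearest points $(v,M)\in X$ lie in $X^\circ$. Along a subsequence these points converge to a minimizer $(v_*,M_*)$. On a holomorphic branch through $(v,M)$, minimality gives
$$\sum_g\overline{(v_g-v_g')}\,dv_g+\lambda^2\operatorname{tr}\big(\overline{(M-M')}\,dM\big)=0,$$
where $dv_g=w\,d\mu_g+\nu^{-1}v_g\operatorname{tr}(M^{-1}dM)$. This is (2.3) with
$$\kappa=\frac1\nu\sum_g\overline{(v_g-v'_g)}\,v_g,\qquad \gamma_g=\frac{w\,\overline{(v_g-v_g')}}{\kappa},\qquad \Theta=\frac{\lambda^2\,\overline{(M-M')}}{\kappa}.$$
Along the subsequence, $\kappa\to\|v_*\|^2/\nu>0$, $\sum_g|\gamma_g\mu_g|\to\nu$, and $\Theta\to\Theta_*$. So (2.4) follows from (2.5).

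In case (b), the minimizer has $\|M_*\|<\frac14$ for large $\lambda$, and the same calculation applies to it directly, with center $0$. If $\Delta(A(M_*))=0$, move $M$ slightly so that $\Delta\ne0$, keep $\gamma$, and define $\Theta$ by (2.3). Since $\mu$ is analytic on $\mathcal P$, all quantities change arbitrarily little. The claim is proved.

**Step 3. Derivations.** Choose the data of Step 2 semialgebraically in $t$ and expand them at $t=0$. They become elements of the field $K$ of complex Puiseux series in $t$. We write $O(1)$ for series of nonnegative order and $o(1)$ for series of positive order. Over $K$, relations (2.2) and (2.3) remain valid, and
$$\gamma_g\mu_g=O(1),\qquad \Theta_{ij}M_{ij}=O(1),\qquad H^{-1}=o(1). \tag{2.6}$$

The numbers $B_\alpha$ are algebraically independent over $\Bbbk$. So the derivations $\partial/\partial B_\alpha$ of $\Bbbk(B)$ extend to derivations $\partial_\alpha$ of $\mathbb C$. Let them act on $K$ coefficientwise. They vanish on $\Bbbk$ and *never lower the order of a series*. Applying $\partial_\alpha$ to $P_g(A,\mu_g)=0$ gives $\partial_\alpha\mu_g=D\mu_g[\partial_\alpha A]$. The same chain rule then holds for the derivatives of $\mu_g$, which are rational in $(A,\mu)$ over $\Bbbk$.

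**Step 4. A bounded third derivative.** Regard $M$ as a function of $A$, and put
$$L=L_0+L_1,\qquad L_1(A,\Theta)=\log\det M+\operatorname{tr}(\Theta M).$$
Only derivatives of the logarithm will occur. Let $\zeta=(\zeta_j)$ list the coordinates of $B$, $A_{22}$, $\gamma$ and $\Theta$ at our point. Let $G_j\in K$ be the partial derivative of $L$ with respect to the $j$-th coordinate. By (2.6),
$$\sum_jG_j\,\partial_\alpha\zeta_j=\partial_\alpha\Big(\sum_g\gamma_g\mu_g+\operatorname{tr}(\Theta M)\Big)+\frac{\partial_\alpha\det M}{\det M}=O(1).$$
Let $\partial_1,\partial_2,\partial_3$ be any three of the $\partial_\alpha$. Apply $\partial_3\partial_2$ to this relation, written for $\partial_1$. The chain rule gives
$$
\begin{aligned}
D^3L[\partial_1\zeta,\partial_2\zeta,\partial_3\zeta]+\sum_j\big(&\partial_1G_j\,\partial_3\partial_2\zeta_j+\partial_2G_j\,\partial_3\partial_1\zeta_j\\
&+\partial_3G_j\,\partial_2\partial_1\zeta_j+G_j\,\partial_3\partial_2\partial_1\zeta_j\big)=O(1).
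\end{aligned}
$$
Every summand in the sum over $j$ is $O(1)$:

- For a coordinate of $B$, we have $\partial_\alpha\zeta_j\in\{0,1\}$, so the summand vanishes.
- For a coordinate of $A_{22}$, we have $G_j=0$ by (2.3), so the summand vanishes.
- For a coordinate of $\gamma$ or $\Theta$, we have $G_j\zeta_j=O(1)$ by (2.6), and the derivations do not lower orders.

Consequently
$$D^3L[\partial_1\zeta,\partial_2\zeta,\partial_3\zeta]=O(1). \tag{2.7}$$

Let $\mathcal D$ be the $K$-linear span of the $\partial_\alpha$. Define trilinear forms on $\mathcal D$ by
$$T_i(\delta,\delta',\delta'')=D^3L_i[\delta\zeta,\delta'\zeta,\delta''\zeta],\qquad i=0,1.$$
By (2.2), $T_0$ has border rank at most $R$. By (2.7), the coefficients of $T_0+T_1$ in the basis $(\partial_\alpha)$ are $O(1)$.

**Step 5. The matrix product.** As coordinates of $\delta\in\mathcal D$ take
$$E=\delta A_{11},\qquad W=A_{11}^{-1}\big(\delta A_{12}-EA_{11}^{-1}A_{12}\big).$$
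They are obtained from the coordinates $\delta B_\alpha$ by an invertible real linear map. So the coefficients of $T_0+T_1$ are still $O(1)$.

Let $\mathcal N\subset\mathcal D$ be the subspace defined by $\delta M=0$ and $\delta\Theta=0$. Its codimension is at most $r(r+1)$. For $\delta\in\mathcal N$, block elimination shows that the Schur complement of $A+\tau\,\delta A$ is
$$M-\tau^2\,W^TA_{11}(A_{11}+\tau E)^{-1}A_{11}W=M-\tau^2W^TA_{11}W+\tau^3W^TEW+\cdots.$$
There is no linear term. So the cubic Taylor term of $L_1$ in the direction $\delta\zeta$ is $\operatorname{tr}(HW^TEW)$. Polarization gives
$$T_1\big((0,W_1),(E,0),(0,W_2)\big)=2\operatorname{tr}(HW_1^TEW_2) \tag{2.8}$$
whenever the three arguments lie in $\mathcal N$.

The size of $A_{11}$ is $n-3m\ge38m$. For $X,Y,Z$ over $K$ of the sizes in Lemma 2.1, put
$$W_1=\begin{pmatrix}X^T\\0\\0\end{pmatrix}H^{-1},\qquad E=\begin{pmatrix}0&Y&0\\Y^T&0&0\\0&0&0\end{pmatrix},\qquad W_2=\begin{pmatrix}0\\Z\\0\end{pmatrix}.$$
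Membership in $\mathcal N$ confines each of $X,Y,Z$ to a $K$-subspace of codimension at most $3m(3m+1)$. On these subspaces (2.8) equals $2\operatorname{tr}(XYZ)$. Since $H^{-1}=o(1)$, we obtain
$$T_0\big((0,W_1),(E,0),(0,W_2)\big)=-2\operatorname{tr}(XYZ)+o(1) \tag{2.9}$$
for all $X,Y,Z$ in these subspaces whose entries are $O(1)$.

Every subspace of $K^N$ has a basis of $O(1)$ vectors whose constant terms are linearly independent over $\mathbb C$. Such a basis is produced by Gaussian elimination with pivots of least order. Choose such bases in the three subspaces. The coefficients of the form (2.9) in these bases are $O(1)$ and satisfy the equations for border rank at most $R$. Hence their constant terms satisfy the same equations.

Thus $\operatorname{tr}(XYZ)$ has border rank at most $R$ on a product of three complex subspaces of codimension at most $3m(3m+1)$. Lemma 2.1 gives $R\ge\underline R(m)$. □

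## 3. Iterative Methods with Superlinear Convergence

Let $z=(x,\xi)\in\mathbb R^d$ and $\Pi z=x$. An *algorithm* for $\Phi(z,A,b)\in\mathbb R^d$ is a finite computation tree whose inputs are the entries of $z$, $A$ and $b$. Affine combinations with arbitrary real coefficients are free, and so is branching on the sign of a computed number. Each multiplication, division or square root costs one. The *cost* $s$ is the largest cost of a path. The value $\Phi$ is undefined if a division by zero or a root of a negative number occurs.

The algorithm is *regular* at an input if all nearby inputs follow the same path and all divisors and radicands on that path are nonzero.

A product takes two squarings, because $4uv=(u+v)^2-(u-v)^2$. So a path of cost at most $s$ can be written as a *chain* of $\sigma\le3s$ gates
$$y_g=\varphi_g(p_g),\qquad \varphi_g(p)\in\{p^2,\ 1/p,\ \sqrt p\},\qquad g=1,\dots,\sigma. \tag{3.1}$$
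Here $p_g$ is affine in the inputs and in $y_1,\dots,y_{g-1}$, and the outputs are affine in the inputs and all the $y_g$. At a regular input, the first derivatives of the outputs are fixed polynomials in the numbers $\varphi_g'(p_g)$.

**Lemma 3.1.** *Let $G(z,A)\in\mathbb R^d$ be computed by a chain of $\sigma$ gates. Let $z(A)$ be an analytic solution of $G(z,A)=0$ along which the chain is regular and $D_zG$ is invertible. Suppose that each component of $\mu(A)$ is either an affine function of $(z(A),A)$ or an analytic function of a single $p_g$, evaluated along this solution. Then $\mu$ has cubic rank at most $2\sigma$.*

*Proof.* Fix $A$ and expand all functions at $A+E$ in powers of $E$. Let $\ell_g(E)$ be the linear term of $p_g$ along the solution. Let $\mathfrak a$ be the ideal of $\mathbb R[[E]]$ generated by $\ell_1^2,\dots,\ell_\sigma^2$. For every $\psi$ analytic at $c$,
$$\psi(c+\ell_g)\equiv\psi(c)+\psi'(c)\ell_g\pmod{\mathfrak a}. \tag{3.2}$$

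Run the chain on the inputs $z(A)+Dz(A)[E]$ and $A+E$. By (3.2) and induction, every intermediate result is congruent to its affine part. Hence the output is congruent to zero. Since $D_zG$ is invertible, the equation $G=0$ has only one solution in the local ring $\mathbb R[[E]]/\mathfrak a$ with constant term $z(A)$. Therefore $z(A+E)\equiv z(A)+Dz(A)[E]$.

By (3.2) again, every component of $\mu(A+E)$ is congruent to its affine part. The ideal $\mathfrak a$ is homogeneous, so it contains the quadratic and cubic terms of these components. The cubic term of $L_0(A+E,\gamma+\gamma')$ is therefore
$$\sum_{g=1}^\sigma\ell_g(E)^2\,\ell'_g(E,\gamma')$$
for some linear forms $\ell_g'$. Each summand has border rank at most two, because
$$\ell^2\ell'=\lim_{\varepsilon\to0}\frac{(\ell+\varepsilon\ell')^3-\ell^3}{3\varepsilon}.\qquad\square$$

For example, with $G=Az-b$ the lemma shows that $A^{-1}b$ has cubic rank at most $4n^2$. So the solution itself cannot give (1.4), and we must use the intermediate results of the step.

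**Theorem 3.2.** *Let $\Phi$ be computed by an algorithm of cost $s$. Let $\Omega\subset S_n\times\mathbb R^n$ be a nonempty open set of pairs $(A,b)$ with $A$ invertible. Assume that for each $(A,b)\in\Omega$ there is a point $\hat z$ with $\Pi\hat z=A^{-1}b$ such that:*

*1. $\Phi(\cdot,A,b)$ is defined on a dense subset of a neighborhood of $\hat z$.*

*2. As $z\to\hat z$ within the domain of definition,*
$$\|\Phi(z,A,b)-\hat z\|=o(\|z-\hat z\|). \tag{3.3}$$

*Then $s\ge\frac16\underline R(m)\ge\frac16m^\omega$.*

*Proof.* The conditions on $(\hat z,A,b)$ are semialgebraic. After shrinking $\Omega$, we may assume that $\hat z(A,b)$ is a Nash map.

We run the algorithm at
$$z=\hat z(A,b)+\varepsilon h,\qquad \varepsilon=\theta^N,\quad 0<\theta<\theta_0,$$
where $(A,b,h)$ ranges over a small open ball $U$ on which $h\ne0$. Initially $N=1$. We claim that, after changing $U$, $\theta_0$ and $N$, all these inputs follow one path, and each number computed on it is either identically zero or of the form
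$$\theta^{a}u(A,b,h,\theta),\qquad a\in\mathbb Z, \tag{3.4}$$
with $u$ analytic and without zeros on $U\times(-\theta_0,\theta_0)$.

This follows by induction along the tree. An input, or an affine combination of such functions, is a Laurent series in $\theta$. If it is not identically zero, we shrink $U$ around a point where its leading coefficient is nonzero, and decrease $\theta_0$. Its sign is then constant, which settles any test. Squares and reciprocals preserve the form (3.4), and so do square roots after $\theta$ is replaced by $\theta^2$. By assumption 1, no divisor is identically zero and no radicand is negative.

Delete the gates whose argument is identically zero. We obtain a regular chain with $\sigma\le3s$ gates, in which $p_g=\theta^{a_g}u_g$. For each fixed $\theta$ it computes $\Phi$ on an open set of inputs.

By (3.3),
$$\Phi(\hat z+\varepsilon h,A,b)=\hat z+\varepsilon\,e(A,b,h,\theta),$$
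where $e$ is analytic and vanishes at $\theta=0$. Differentiating in $h$ and in $b$ gives
$$D_z\Phi=D_he\to0,\qquad D_b\Phi=(I-D_he)D_b\hat z+\varepsilon D_be\to D_b\hat z\qquad(\theta\to0). \tag{3.5}$$

Fix $(A_0,b_0,h_0)\in U$. For $A$ near $A_0$, let $\mu(A)$ consist of the entries of $A$, the components of $\hat z(A,b_0)$, and the numbers $|u_g(A,b_0,h_0,0)|^{\pm1/2}$. These are Nash functions. Let $\mathcal R$ be the real algebra they generate.

Put $b=b_0$ and $h=h_0$. By induction on $g$ and the binomial series, all Laurent coefficients in $\theta$ of $p_g$, $y_g$ and $\varphi'_g(p_g)$ lie in $\mathcal R$. Hence so do the Laurent coefficients of $D_b\Phi$. By (3.5), the constant term of $\Pi D_b\Phi$ is $\Pi D_b\hat z=A^{-1}$. Thus $1/\det A\in\mathcal R$, which is condition 2(a) of Theorem 2.3.

It remains to bound the cubic rank of $\mu$. By the implicit function theorem, the equation $h-e(A,b_0,h,\theta)=h_0$ has an analytic solution $h(A,\theta)$ near $(A_0,0)$, with $h(A,0)=h_0$. For small $\theta>0$, the function $z_\theta(A)=\hat z(A,b_0)+\varepsilon h(A,\theta)$ solves
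$$z-\Phi(z,A,b_0)-\varepsilon h_0=0.$$
The derivative of this equation in $z$ is invertible by (3.5).

Let $\mu^\theta(A)$ consist of the entries of $A$, the components of $z_\theta(A)$, and the numbers $|\theta^{-a_g}p_g|^{\pm1/2}$ evaluated at $z_\theta(A)$. By Lemma 3.1, $\mu^\theta$ has cubic rank at most $2\sigma$. It is analytic in $(A,\theta)$ up to $\theta=0$, where it equals $\mu$. A bound on border rank passes to limits, so $\mu$ has cubic rank at most $2\sigma\le6s$. Theorem 2.3 gives $6s\ge\underline R(m)$. □

A direct solver is the special case in which $\Phi$ ignores $z$. If (3.3) holds only for a composition of $k$ steps, the theorem bounds their total cost $ks$. For regular methods the factor $k$ is unnecessary, and the auxiliary variable may converge only linearly.

**Theorem 3.3.** *Let $\Phi$, $s$ and $\Omega$ be as in the first two sentences of Theorem 3.2. Assume that for each $(A,b)\in\Omega$ the map $\Phi(\cdot,A,b)$ has a fixed point $\hat z$ with $\Pi\hat z=A^{-1}b$ such that:*

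*1. The algorithm is regular at $(\hat z,A,b)$, and $T=D_z\Phi(\hat z,A,b)$ has spectral radius less than one.*

*2. For every $z_0$ close enough to $\hat z$, the iterates $z_k=(x_k,\xi_k)$ satisfy*
$$\|x_k-A^{-1}b\|^{1/k}\to0.$$

*Then $s\ge\frac16\underline R(m)\ge\frac16m^\omega$.*

*Proof.* We first show that $\Pi T^d=0$. Fix $(A,b)$. By assumption 1, $\Phi$ extends holomorphically and, in a suitable norm, maps a small complex ball around $\hat z$ into itself. For a small real vector $h$, let $f_k(\tau)$ be a component of $\Pi\Phi^k(\hat z+\tau h)-A^{-1}b$. We may assume that $f_k$ is holomorphic near the disc $|\tau|\le1$ and that $|f_k|\le1$ there. Also $f_k(0)=0$.

The functions $k^{-1}\log|f_k|$ are nonpositive and subharmonic, or identically $-\infty$. They tend to $-\infty$ at every point of $[-1,1]$. At a nonreal point of the open disc, each is bounded above by its integral over $[-1,1]$ against the harmonic measure of the half-disc containing that point. By Fatou's lemma they tend to $-\infty$ there too.

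The mean value inequality for $\log|f_k(\tau)/\tau|$ on $|\tau|=\frac12$, and Fatou's lemma again, give $|f_k'(0)|^{1/k}\to0$. Hence $\|\Pi T^k\|^{1/k}\to0$. For $k\ge d$, the entries of $\Pi T^k$ are exponential polynomials in $k$ with nonzero bases, so they must vanish.

Now consider the following conditions on $(\hat z,A,b)$: it is a regular fixed point on a given path, $\Pi\hat z=A^{-1}b$, $\det(I-T)\neq0$, and $\Pi T^d=0$. They are semialgebraic, and there are finitely many paths. So on a smaller open set there is a Nash map $\hat z(A,b)$ that satisfies them with one path.

Differentiating $\hat z=\Phi(\hat z,A,b)$ in $b$ gives $D_b\hat z=TD_b\hat z+D_b\Phi$. Iterating this relation $d$ times, we get
$$A^{-1}=\Pi D_b\hat z=\Pi(I+T+\dots+T^{d-1})D_b\Phi .$$
Fix $b$, and let $\mu(A)$ consist of the numbers $\varphi_g'(p_g)$ at the fixed point. The last formula shows that $1/\det A$ is a polynomial in $\mu(A)$. By Lemma 3.1 with $G=z-\Phi$, the cubic rank of $\mu$ is at most $6s$. Theorem 2.3(a) completes the proof. □

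**Remark 3.4.** Both theorems also hold when $\Omega$ is an open set of pairs with general invertible matrices. Choose $(A_0,b_0)\in\Omega$ and give the algorithm the input $(A_0A,A_0b)$, with $A$ symmetric and $(A,b)$ near $(I,A_0^{-1}b_0)$. This substitution is free and does not change the solution.

**Remark 3.5.** For $F(x)=Ax-b$, method (1.2) satisfies
$$x_{k+1}-\hat x=(A^{-1}-J_k)A(x_k-\hat x),\qquad A^{-1}-J_{k+1}=(A^{-1}-J_k)A(A^{-1}-J_k).$$
It therefore meets the assumptions of both theorems. Its step can be carried out without divisions at cost $O(n^{\omega+\epsilon})$ for every $\epsilon>0$. So the exponent $\omega$ cannot be increased.

## 4. Continuous Methods with a Rate Independent of the Condition Number

In this section we consider the system
$$\dot z=\Phi(z,A,b),\qquad z=(x,\xi)\in\mathbb R^d. \tag{4.1}$$
The continuous Newton method has decay rate $1$ for every invertible $A$, and on $\mathcal P$ its right-hand side costs $O(n^{\omega+\epsilon})$ by block elimination [11].

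The linearization of (1.3) has the eigenvalues $-1$ and $-\rho\lambda_i^2$, where $\lambda_i$ are the eigenvalues of $A$. For fixed $\rho$, its rate tends to zero as $A$ approaches a singular matrix. One could try to compute $\rho$ from $A$, to adapt it by further differential equations, or to evolve a preconditioner. The next theorem applies to all such modifications that have a regular, continuously varying equilibrium.

**Theorem 4.1.** *Let $\Phi$ be computed by an algorithm of cost $s$.*

*1. Assume that (4.1) has an equilibrium $\hat z(A,b)$ with $\Pi\hat z=A^{-1}b$ that depends continuously on $(A,b)\in\mathcal P\times\mathbb R^n$, and that the algorithm is regular at each of these equilibria.*

*2. Assume that all eigenvalues of $T=D_z\Phi(\hat z,A,b)$ have real part at most $-c$, where $c>0$ may depend on $n$ but not on $(A,b)$.*

*Then $s\ge\frac16\underline R(m)\ge\frac16m^\omega$.*

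*Proof.* The path followed at the equilibrium is locally constant on the connected set $\mathcal P\times\mathbb R^n$, so it is constant. Since $T$ is invertible, $\hat z$ is analytic and algebraic, and hence Nash.

Differentiating $\Phi(\hat z,A,b)=0$ in $b$ gives
$$A^{-1}=-\Pi T^{-1}D_b\Phi=-\frac{\Pi\,\operatorname{adj}(T)\,D_b\Phi}{\det T},\qquad |\det T|\ge c^d .$$
Fix $b$, and let $\mu(A)$ consist of the numbers $\varphi_g'(p_g)$ at the equilibrium. The entries of $T$ and $D_b\Phi$ are polynomials in $\mu$. Hence $\|A^{-1}\|$, and with it $1/\det A$, is bounded on $\mathcal P$ by a polynomial in $\|\mu(A)\|$. By Lemma 3.1 with $G=\Phi$, the cubic rank of $\mu$ is at most $6s$. Theorem 2.3(b) gives $6s\ge\underline R(m)$. □

**Corollary 4.2.** *Let an iteration $z_{k+1}=\Phi(z_k,A,b)$ of cost $s$ have a regular fixed point $\hat z(A,b)$ with $\Pi\hat z=A^{-1}b$, continuous on $\mathcal P\times\mathbb R^n$. If the spectral radius of $D_z\Phi$ at $\hat z$ is at most some $q<1$ independent of $(A,b)$, then (1.4) holds.*

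*Proof.* Apply Theorem 4.1 to $\dot z=\Phi(z,A,b)-z$, with $c=1-q$. □
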